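\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tb}{\tilde b}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Recursive utility optimization with non-Lipschitz concave coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We maximize a recursive utility of nonnegative terminal wealth in a Brownian filtration. The drift of the wealth equation and the generator of the utility are concave, with affine majorants and linear lower bounds at zero volatility. They may be superquadratic or take the value $-\infty$. The terminal utility is strictly concave and unbounded, is finite with infinite slope at zero, and has asymptotic elasticity less than one. We find a joint quadratic growth condition on the two coefficients under which the dual problem has a minimizer, the associated game has a saddle point, and the optimal terminal wealth is unique and given by the dual minimizer. The condition holds if either coefficient is at most quadratic, and it can hold when neither is. For deterministic, time-independent coefficients it is also necessary: when it fails, adding a suitable arbitrarily small bounded process to the generator produces a problem with no saddle point. The theorem of Ji and Shi for Lipschitz coefficients is recovered under weaker assumptions.

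\textbf{Key words}. recursive utility, nonlinear wealth equation, superquadratic generator, convex duality, saddle point

\textbf{Mathematics Subject Classification (2020)} 60H10 93E20 49N15 91G10

\section{Introduction}

An investor who distrusts her model of the market looks for two things: an optimal terminal wealth, and a worst-case model under which that wealth is optimal in the usual sense. Together they form a saddle point of a game. This paper asks when such a saddle point exists if both the wealth and the utility obey nonlinear equations.

For expected utility, the duality method was developed in \cite{KLS,CK,KS1} for complete, constrained and incomplete markets, and by Cuoco and Cvitani\'c \cite{CC} for a large investor. Recursive utilities \cite{DE,CE} are defined by backward stochastic differential equations (BSDEs). El Karoui, Peng and Quenez \cite{EPQ} maximized them under a nonlinear wealth equation and characterized the optimum for smooth Lipschitz coefficients. Ji and Shi \cite{JS} dispensed with smoothness. Their Theorem 3.5 derives a saddle point and the optimal wealth from a dual minimizer, when the drift $b$ of the wealth and the generator $f$ of the utility are concave and Lipschitz, with conjugates bounded on their domains.

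The Lipschitz condition excludes portfolio constraints, incomplete markets, superlinear price impact and unbounded drift ambiguity. The results on saddle points without it that we know of are of two kinds. The first kind restricts the preferences so that the relevant models form a weakly compact set. This is the approach of Schied \cite{Sc} for variational preferences, and it applies to the entropic penalty used by Matoussi, Mezghani and Mnif \cite{MMM} under convex constraints. For a linear wealth equation, Heyne, Kupper and Tangpi \cite{HKT} obtain optimal strategies for very general generators, and a local saddle point under a growth condition which gives this compactness. Delbaen, Hu and Bao \cite[Theorem 2.2]{DHB} showed how far this approach can go: for a generator $f(z)$, compactness holds exactly when $f$ is at most quadratic. The second kind restricts the market. Backhoff and Fontbona \cite{BF} obtain a worst-case measure for noncompact sets of priors in a complete frictionless market, by reflexivity of an Orlicz space. They also show that this reflexivity fails in typical incomplete markets. Several of these works allow consumption, endowments or general semimartingale prices, which we do not consider.

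We show that the relevant condition concerns the market and the preferences jointly. It reads
\begin{equation}\label{intro}
\sup_{q\in\R^d}\big[b(t,1,q)+f(t,1,q+w)-|q|^2\big]\ge-\kappa(1+|w|^2),\qquad w\in\R^d .
\end{equation}
In words, every risk can be split at quadratic cost into a part which is hedged and a part which is borne. Our standing assumptions are that $b$ and $f$ are concave, with affine majorants and linear lower bounds at zero volatility, that zero wealth earns nothing, and that the terminal utility $u$ is strictly concave with $u(0)=0$, $u'(0+)=u(\infty)=\infty$ and an asymptotic elasticity bound. Under them we prove two theorems.

Theorem \ref{main} states that (\ref{intro}) yields a dual minimizer, a saddle point and a unique optimal terminal wealth, given by the inverse marginal utility. It also shows that at the optimum the utility BSDE, which for a superquadratic generator may have no solution for other terminal values, holds exactly as long as the wealth is positive. If one coefficient is at most quadratic, the other needs no growth condition. The theorem also covers incomplete markets with superquadratic generators, where neither of the two approaches above applies.

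Theorem \ref{sharp} is a converse for coefficients that do not depend on $(t,\omega)$. If (\ref{intro}) fails, there is a bounded process $h\ge0$ such that the problem with generator $f+\varepsilon h$ has no saddle point, for any $\varepsilon>0$, any such $u$ and any initial wealth.

The variational formulation and the absence of a duality gap (Lemmas \ref{rep} and \ref{gap}) are results of a known type, proved here in the form we need. The new part is the attainment of the dual infimum without compactness. Risk aversion controls the distance between the investor's model and the pricing model, and (\ref{intro}) turns this into control of each of them separately.

The plan of the paper is as follows. Section 2 formulates the problem. Section 3 proves the two theorems. Section 4 recovers the Lipschitz case and examines (\ref{intro}) in several markets.

\section{Formulation of the problem}

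Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,P)$ and let $\{\mathcal F_t\}_{0\le t\le T}$ be its augmented filtration. All processes are progressively measurable, and we often omit the arguments $(t,\omega)$. A \emph{concave coefficient} is a map $g:\Omega\times[0,T]\times\R\times\R^d\to[-\infty,\infty)$ which is concave and upper semicontinuous in its last two variables, and such that $-g$ is a normal integrand for the progressive $\sigma$-field. For finite $g$, the last requirement is the usual progressive measurability. It ensures the measurability of the conjugates and selections used below \cite[Chapter 14]{RW}.

\subsection{The wealth process}

We describe a portfolio by the volatility $q$ of its value; in the notation of \cite{JS}, $q=\sigma'\pi$. The wealth equation is
\begin{equation}\label{wealth}
dX_t=b(t,X_t,q_t)\,dt+q_t\cdot dW_t,\qquad X_0=x>0 .
\end{equation}

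\begin{assumption}\label{Ab}
$b$ is a concave coefficient. There are a constant $C>0$ and a bounded process $(\mu^0,\nu^0)$ such that
\[
b(t,x,0)\ge-Cx\quad\text{for }x\ge0,\qquad b(t,x,q)\le\mu^0_tx+\nu^0_t\cdot q\quad\text{for all }(x,q).
\]
\end{assumption}

\begin{example}\label{exb}
Let $r$, $\bar r\ge r$, $\theta$ and $v$ be bounded processes. The linear drift $rx+\theta\cdot q$ satisfies Assumption \ref{Ab}. One may subtract from it a borrowing cost $(\bar r-r)(x-v\cdot q)^-$, or a price impact cost $c(q)$, where $c\ge0$ is any finite convex function with $c(0)=0$. Constraining $(x,q)$ to a closed convex set which contains $[0,\infty)\times\{0\}$ amounts to setting $b=-\infty$ outside that set. This includes incomplete markets and constraints on amounts or on proportions.
\end{example}

\subsection{The recursive utility}

The utility of a terminal wealth $\xi$ is described by
\begin{equation}\label{bsde}
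Y_t=u(\xi)+\int_t^Tf(s,Y_s,Z_s)\,ds-\int_t^TZ_s\cdot dW_s .
\end{equation}

\begin{assumption}\label{Af}
$f$ is a concave coefficient. There is a bounded process $(\beta^0,\gamma^0)$ such that
\[
f(t,y,0)\ge-Cy\quad\text{for }y\ge0,\qquad f(t,y,z)\le C+\beta^0_ty+\gamma^0_t\cdot z\quad\text{for all }(y,z).
\]
\end{assumption}

Examples are $-|z|^s$ for any $s\ge1$, the Kreps--Porteus generator $-|z|^2/(2y)$ (closed at $y=0$, and $-\infty$ for $y<0$), and $\inf_{\gamma\in\mathcal C}\gamma\cdot z$ for any nonempty, possibly unbounded, set $\mathcal C$ of drifts.

\begin{assumption}\label{Au}
$u:[0,\infty)\to[0,\infty)$ is continuous and strictly concave, with $u(0)=0$ and $u'(0+)=u(\infty)=\infty$. For some $a\in(0,1)$, one of the following holds:\newline
(i) $u(\lambda x)\le C\lambda^a(1+u(x))$ for all $\lambda\ge1$ and $x\ge0$;\newline
(ii) $u(x)\le C(1+x^a)$ for all $x\ge 0$, and $f$ is Lipschitz in $(y,z)$, uniformly in $(t,\omega)$.
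\end{assumption}

Condition (i) holds if the asymptotic elasticity of $u$ is less than one \cite[Lemma 6.3]{KS1}. In both cases $u(x)=O(x^a)$ at infinity. We do not assume that $u$ is differentiable. Assumptions \ref{Ab}, \ref{Af} and \ref{Au} are in force until the end of Section 3.

\subsection{Classical formulation}

Equation (\ref{bsde}) may have no solution or many \cite{DHB}. As in \cite{DHK,HKT}, we therefore use its largest subsolution. We also allow the investor to discard wealth.

\begin{definition}
A \emph{wealth process} is a c\`adl\`ag process $X\ge0$ with $X_0\le x$ and
\[
dX_t=b(t,X_t,q_t)\,dt+q_t\cdot dW_t-dR_t .
\]
A \emph{subsolution} of (\ref{bsde}) is a c\`adl\`ag process $Y\ge0$ with $Y_T=u(\xi)$, with $E[\sup_tY_t^p]<\infty$ for some $p>1$, and with
\[
dY_t=-f(t,Y_t,Z_t)\,dt+Z_t\cdot dW_t+dK_t .
\]
Here $R$ and $K$ are nondecreasing and start from zero, and $|q|^2$, $|Z|^2$, $b(\cdot,X,q)$ and $f(\cdot,Y,Z)$ are a.s.\ integrable on $[0,T]$.
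\end{definition}

By Lemma \ref{rep} below, when $\xi=X_T$ there is a largest subsolution $Y^\xi$. For Lipschitz $f$ it is the usual solution. The investor maximizes $Y_0^{X_T}$ over all wealth processes.

\subsection{Backward formulation}

Following \cite{EPQ,JS}, we take the terminal wealth as the control. Let $\cA(x)$ be the set of terminal values of wealth processes, and put $J(\xi)=Y^\xi_0$. The problem becomes
\begin{equation}\label{primal}
V(x)=\sup_{\xi\in\cA(x)}J(\xi).
\end{equation}

\subsection{Variational formulation}

The conjugates of the coefficients are
\[
\tb(t,\mu,\nu)=\sup_{x,q}\,[b(t,x,q)-\mu x-\nu\cdot q],\qquad
F(t,\beta,\gamma)=\sup_{y,z}\,[f(t,y,z)-\beta y-\gamma\cdot z].
\]
They are nonnegative, convex and lower semicontinuous, and they are finite only if $\mu\ge-C$, respectively $\beta\ge-C$. Moreover $\tb(\mu^0,\nu^0)=0$ and $F(\beta^0,\gamma^0)\le C$.

Let $\Gamma=\Gamma^{\beta,\gamma}$ and $N=N^{\mu,\nu}$ denote, when they exist, the continuous nonnegative solutions, absorbed at zero, of
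\[
d\Gamma_t=\Gamma_t(\beta_t\,dt+\gamma_t\cdot dW_t),\qquad dN_t=-N_t(\mu_t\,dt+\nu_t\cdot dW_t),\qquad\Gamma_0=N_0=1 .
\]
Thus $\Gamma_t$ is the usual positive exponential if $\int_0^t(|\beta|+|\gamma|^2)ds<\infty$, and it is zero otherwise. We write $\Gamma F$ for $\Gamma_tF(t,\beta_t,\gamma_t)$ and $N\tb$ for $N_t\tb(t,\mu_t,\nu_t)$, with $0\cdot\infty=0$. We also write $\Gamma^0=\Gamma^{\beta^0,\gamma^0}$ and $N^0=N^{\mu^0,\nu^0}$. Set
\[
L(\xi;\beta,\gamma)=E\Big[\int_0^T\Gamma F\,ds+\Gamma_Tu(\xi)\Big]
\]
and
\begin{align*}
\cB&=\Big\{(\beta,\gamma):\ \Gamma\text{ exists, is of class (D), and }\sup_{\xi\in\cA(x)}L(\xi;\beta,\gamma)<\infty\Big\},\\
\cB'&=\Big\{(\mu,\nu):\ N\text{ exists and }E\int_0^TN\tb\,ds<\infty\Big\}.
\end{align*}
Let $\cB_0$ be the set of bounded $(\beta,\gamma)$ with $E\int_0^T\Gamma F\,ds<\infty$, and let $\cB_0'$ be the set of bounded elements of $\cB'$. A \emph{saddle point} is a triple $(\hat\xi,\hat\beta,\hat\gamma)\in\cA(x)\times\cB$ such that
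\begin{equation}\label{saddle}
L(\xi;\hat\beta,\hat\gamma)\le L(\hat\xi;\hat\beta,\hat\gamma)\le L(\hat\xi;\beta,\gamma)\qquad\text{for all }\xi\in\cA(x),\ (\beta,\gamma)\in\cB .
\end{equation}

A change of units simplifies the proofs. Replace $X_t$ by $e^{Ct}X_t$, $Y_t$ by $e^{-Ct}Y_t$, and $b$, $f$, $u$ by
\[
Cx+e^{Ct}b(t,e^{-Ct}x,e^{-Ct}q),\qquad Cy+e^{-Ct}f(t,e^{Ct}y,e^{Ct}z),\qquad e^{-CT}u(e^{-CT}x).
\]
If $C$ is added to $\mu$ and to $\beta$, the products $NX$, $\Gamma Y$, $N\tb$ and $\Gamma F$ are unchanged, and the assumptions are preserved. Unless stated otherwise, we therefore suppose in the proofs that
\begin{equation}\label{norm}
\mu\ge0\ \text{ where }\tb<\infty,\qquad\beta\ge0\ \text{ where }F<\infty .
\end{equation}
Then $N$ is a supermartingale for controls in $\cB'$, and $\Gamma$ is a submartingale for controls in $\cB_0\cup\cB$.

For a subsolution $Y$ and a wealth process $X$, It\^o's formula gives
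\begin{align}
\int_0^t\Gamma F\,ds+\Gamma_tY_t&=Y_0+\int_0^t\Gamma(Z+Y\gamma)\cdot dW+\int_0^t\Gamma(\varphi\,ds+dK),\label{itoY}\\
\int_0^tN\tb\,ds-N_tX_t&=-X_0+\int_0^tN(X\nu-q)\cdot dW+\int_0^tN(\psi\,ds+dR),\label{itoX}
\end{align}
where
\[
\varphi=F(\beta,\gamma)+\beta Y+\gamma\cdot Z-f(Y,Z)\ge0,\qquad\psi=\tb(\mu,\nu)+\mu X+\nu\cdot q-b(X,q)\ge0 .
\]
The next lemma adapts known representations; compare \cite{CC,DKRT} and \cite[Theorem 2.1]{DHB}.

\begin{lemma}\label{rep}
(i) For $(\mu,\nu)\in\cB'$, the process (\ref{itoX}) is a submartingale. An $\mathcal F_T$-measurable $\xi\ge0$ belongs to $\cA(x)$ if and only if
\begin{equation}\label{budget}
E[N_T\xi]\le x+E\int_0^TN\tb\,ds
\end{equation}
for all $(\mu,\nu)\in\cB_0'$, and then (\ref{budget}) holds on $\cB'$. The set $\{u(\xi):\xi\in\cA(x)\}$ is bounded in $L^p$ for $1<p<1/a$. In particular, $\cA(x)$ is convex and $\cB_0\subset\cB$.

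(ii) For $\xi\in\cA(x)$, the largest subsolution $Y^\xi$ exists and is dominated by a continuous adapted process. For $(\beta,\gamma)\in\cB_0$, the process (\ref{itoY}) is a submartingale, and
\[
J(\xi)=\inf_{(\beta,\gamma)\in\cB_0}L(\xi;\beta,\gamma).
\]
\end{lemma}

\begin{proof}
For $g=b$ or $f$ and large $n$, let $g_n(v)=\sup_{v'}[g(v')-n|v-v'|]$ on $\R^{1+d}$. These functions are concave and Lipschitz, have the same affine majorant as $g$, and decrease to $g$. The conjugate of $g_n$ equals that of $g$ on the closed ball of radius $n$ and is infinite outside it. A Lipschitz BSDE with terminal value in $L^p$, $p>1$, and driver bounded at the origin has a unique solution whose supremum is in $L^p$ \cite[Section 5]{EPQ1}. We also use that an increasing limit of nonnegative c\`adl\`ag supermartingales with bounded initial values is a c\`adl\`ag supermartingale \cite[VI.18]{DM}.

(i) The process (\ref{itoX}) is a local martingale plus a nondecreasing process, and it is bounded above by an integrable variable. So it is a submartingale, and (\ref{budget}) follows. In particular $E[N_T^0\xi]\le x$. Since $1/N^0_T$ has all moments, H\"older's inequality gives the $L^p$ bound.

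Conversely, assume (\ref{budget}) on $\cB_0'$. Let $(X^n,q^n)$ solve $dX^n=b_n(X^n,q^n)dt+q^n\cdot dW$ with $X^n_T=\xi\wedge n$. By comparison, $0\le X^n\uparrow X$. A measurable supergradient of $b_n$ at $(X^n,q^n)$ belongs to $\cB_0'$ and makes (\ref{itoX}), written for $X^n$, a martingale. Hence $X_0^n\le x$. For every control in $\cB_0'$ bounded by $n$, the process $NX^n-\int N\tb\,ds$ is a supermartingale. So $X$ is c\`adl\`ag, and $NX-\int N\tb\,ds$ is a supermartingale for all controls in $\cB_0'$.

We can therefore write $dX=q\cdot dW+dU$, with $U$ predictable of finite variation, and
\[
dU\le(\tb(\mu,\nu)+\mu X+\nu\cdot q)\,dt\qquad\text{for all }(\mu,\nu)\in\cB_0'.
\]
Take for $(\mu,\nu)$ a supergradient of $b_n$ at $(X,q)$ where its conjugate is at most $k$, and $(\mu^0,\nu^0)$ elsewhere. Let $k\to\infty$ and then $n\to\infty$. It follows that the singular part of $U$ is nonincreasing and that its density is at most $b(X,q)$. Together with the affine majorant, this makes $b(X,q)$ integrable in time. So $X$ is a wealth process ending at $\xi$.

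(ii) For any subsolution and any control in $\cB_0$, the process (\ref{itoY}) is dominated by an integrable variable, so it is a submartingale. Let $(Y^n,Z^n)$ solve (\ref{bsde}) with generator $f_n$. By comparison, $Y^n\downarrow Y\ge0$. A supergradient $(\beta^n,\gamma^n)$ of $f_n$ at $(Y^n,Z^n)$ makes (\ref{itoY}), written for $Y^n$, a nonnegative local martingale. Hence $(\beta^n,\gamma^n)\in\cB_0$, and this local martingale is a martingale. Thus $Y_0^n=L(\xi;\beta^n,\gamma^n)$, and every subsolution is below $Y^n$.

It remains to see that $Y$ is a subsolution. As in (i), $Y$ is c\`adl\`ag and $\Gamma Y+\int\Gamma F\,ds$ is a submartingale for all controls in $\cB_0$. So $dY=Z\cdot dW-dU$ with $dU\le(F(\beta,\gamma)+\beta Y+\gamma\cdot Z)dt$. The same choice of supergradients gives $dU\le f(Y,Z)dt$.
\end{proof}

\section{Main results}

For $\zeta>0$, let $I(\zeta)\in(0,\infty)$ be the unique maximizer of $u(m)-\zeta m$ over $m\ge0$, and let $\tilde u(\zeta)$ be the maximum. Then $\tilde u(0+)=\infty$. From $\zeta I(\zeta)\le u(I(\zeta))$ and the power bound on $u$, we get a constant $c$ with
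\begin{equation}\label{Ibound}
I(\zeta)+\tilde u(\zeta)\le c\,(1+\zeta^{-1/(1-a)}).
\end{equation}
For $g,h\ge0$, put $\Psi(g,h)=\sup_{m\ge0}[g\,u(m)-hm]$. This function is nonnegative, convex and lower semicontinuous. It equals $g\,\tilde u(h/g)$ for $g,h>0$, while $\Psi(0,h)=0$, and $\Psi(g,0)=\infty$ for $g>0$.

Let $\cD=(0,\infty)\times\cB\times\cB'$ and $\cD_0=(0,\infty)\times\cB_0\times\cB_0'$. For $\chi=(\zeta,\beta,\gamma,\mu,\nu)\in\cD$ we write $H=\zeta N$. The dual problem is
\begin{equation}\label{dual}
V_*(x)=\inf_{\chi\in\cD}D(\chi),\qquad D(\chi)=E\Big[\int_0^T(\Gamma F+H\tb)\,ds+\Psi(\Gamma_T,H_T)\Big]+\zeta x .
\end{equation}
By (\ref{budget}) and the definition of $\Psi$,
\begin{equation}\label{weak}
L(\xi;\beta,\gamma)\le E\Big[\int_0^T\Gamma F\,ds+\Psi(\Gamma_T,H_T)+H_T\xi\Big]\le D(\chi),\qquad\xi\in\cA(x).
\end{equation}
Under (\ref{norm}), the inequality $u(1)\Gamma_T\le\Psi(\Gamma_T,H_T)+H_T$ also gives
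\begin{equation}\label{apriori}
\zeta\le D(\chi)/x,\qquad u(1)E[\Gamma_T]\le D(\chi)+\zeta .
\end{equation}

Given finitely many $\chi_i\in\cD_0$ and convex weights $\lambda_i$, their \emph{mixture} is the element of $\cD_0$ with $\Gamma=\sum\lambda_i\Gamma^i$ and $H=\sum\lambda_iH^i$. Its controls are the averages of the given ones with weights $\lambda_i\Gamma^i/\Gamma$ and $\lambda_iH^i/H$. Mixing averages $\Gamma\beta$ and $H\mu$ linearly. By convexity, $\Gamma F$, $H\tb$ and $\Psi(\Gamma_T,H_T)$ are at most the corresponding averages.

We use Koml\'os' lemma in the following form \cite[Lemma A1.1]{DS}: if $(\eta_n)$ is nonnegative and bounded in $L^1$, then some $\eta_n'\in\mathrm{conv}(\eta_n,\eta_{n+1},\dots)$ converge almost everywhere to a finite limit.

The first two lemmas need no growth condition.

\begin{lemma}\label{gap}
Problem (\ref{primal}) has a maximizer, and $V(x)=\inf_{\cD_0}D<\infty$.
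\end{lemma}

\begin{proof}
Let $v=\inf_{\cD_0}D$. It is finite by (\ref{Ibound}), and $V(x)\le v$ by Lemma \ref{rep} and (\ref{weak}). For large $n$, let $\cD_n$ consist of the elements of $\cD_0$ whose controls are bounded by $n$. For nonnegative $\xi\in L^2$, put
\[
\Lambda(\xi,\chi)=L(\xi;\beta,\gamma)+\zeta\Big(x+E\int_0^TN\tb\,ds-E[N_T\xi]\Big).
\]
Fix $m$ with $u(m)\ge v+1$. If $\zeta\le1/m$, then $\Lambda(m,\chi)\ge v$. If $\zeta>1/m$, then $\xi=I(H_T/\Gamma_T)$ gives $\Lambda(\xi,\chi)=D(\chi)\ge v$. By (\ref{Ibound}), as $\chi$ ranges over $\cD_n$ all these choices lie in one set $\{\xi\ge0:E\xi^2\le k_n\}$, which is convex and weakly compact.

On this set $\Lambda(\cdot,\chi)$ is concave and norm continuous, hence weakly upper semicontinuous. Its value at a mixture is at most the average of its values. These are the hypotheses of Fan's minimax theorem \cite[Theorem 2]{Fan}. It gives a nonnegative $\xi_n\in L^2$ with $\Lambda(\xi_n,\cdot)\ge v$ on $\cD_n$. Letting $\zeta\to\infty$ and $\zeta\to0$, we see that $\xi_n$ satisfies (\ref{budget}) and $L(\xi_n;\beta,\gamma)\ge v$ for all controls in $\cB_0'$ and $\cB_0$ bounded by $n$.

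Convex combinations of $\xi_n,\xi_{n+1},\dots$ have the same properties, and $E[N^0_T\xi_n]\le x$. So we may assume that $\xi_n\to\xi$ a.s. Fatou's lemma and Lemma \ref{rep} give $\xi\in\cA(x)$. As in that lemma, $u(\xi_n)$ is bounded in some $L^p$ with $p>1$. Hence $L(\xi;\cdot)\ge v$ on $\cB_0$, that is, $J(\xi)\ge v$.
\end{proof}

\begin{lemma}\label{ui}
Let $\xi\in\cA(x)$ and $Y=Y^\xi$.

(i) Let $\Gamma_*\ge0$ be integrable with $\sup_{\xi'\in\cA(x)}E[\Gamma_*u(\xi')]<\infty$. In case (ii) of Assumption \ref{Au}, suppose also that $\Gamma_*$ has all moments. Then the variables $\Gamma_*Y_\tau$, with $\tau\le T$ a stopping time, are uniformly integrable.

(ii) For $(\beta,\gamma)\in\cB$, the process (\ref{itoY}) is a submartingale of class (D). Consequently $J(\xi)=\inf_{\cB}L(\xi;\cdot)$ and $V(x)=V_*(x)$.
\end{lemma}

\begin{proof}
(i) If $\Gamma_*$ has all moments, then $\Gamma_*\sup_tY_t$ is integrable. So we may use case (i) of Assumption \ref{Au}. Let $X$ be a wealth process ending at $\xi$. Fix $t$ and put $\eta=\xi/(1+X_t)$. Then
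\[
u(\xi)\le C(1+\eta^a)(1+u(1+X_t)),\qquad E[\eta N^0_T/N^0_t\mid\mathcal F_t]\le1 .
\]
Apply the submartingale property of (\ref{itoY}) with $(\beta^0,\gamma^0)$, and then the conditional H\"older inequality. This gives $Y_t\le c(1+u(X_t))$ for a constant $c$, simultaneously for all $t$ by right continuity. Also $X_\tau\in\cA(x)$ by Lemma \ref{rep}(i), because $E[N_TX_\tau]\le E[N_\tau X_\tau]$.

It is thus enough to show that $\{\Gamma_*u(\xi'):\xi'\in\cA(x)\}$ is uniformly integrable. We use the disjoint sets argument of \cite{KS2}. If it is not, there are $\alpha>0$, disjoint events $O_i$ and $\xi_i\in\cA(x)$ with $E[\Gamma_*u(\xi_i)\one_{O_i}]\ge\alpha$. The mean $\bar\xi_n$ of $\xi_1,\dots,\xi_n$ lies in $\cA(x)$, so
\[
n\alpha\le E[\Gamma_*u(n\bar\xi_n)]\le Cn^aE[\Gamma_*(1+u(\bar\xi_n))]=O(n^a),
\]
a contradiction.

(ii) Apply (i) to $\Gamma_*=\Gamma_T$. If $f$ is Lipschitz, then $(\beta,\gamma)$ is bounded where $\Gamma>0$, so $\Gamma_T$ has all moments. Since $\Gamma_\tau Y_\tau\le E[\Gamma_TY_\tau\mid\mathcal F_\tau]$, the process (\ref{itoY}) is of class (D), and therefore a submartingale. The last two assertions follow from (\ref{weak}) and Lemmas \ref{rep} and \ref{gap}.
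\end{proof}

We now introduce the joint growth condition.

\begin{assumption}\label{AJ}
There is a constant $\kappa>0$ such that, for all $(t,\omega)$ and $w\in\R^d$,
\[
G(t,w):=\sup_{q\in\R^d}\big[b(t,1,q)+f(t,1,q+w)-|q|^2\big]\ge-\kappa(1+|w|^2).
\]
\end{assumption}

\begin{lemma}\label{dualJ}
Assumption \ref{AJ} holds if and only if there is a constant $\kappa'$ such that, for all values of the arguments,
\begin{equation}\label{Jd}
|\gamma|^2\le\kappa'\big(1+|\beta|+|\mu|+F(t,\beta,\gamma)+\tb(t,\mu,\nu)+|\gamma+\nu|^2\big).
\end{equation}
In particular, it is preserved by the change of units leading to (\ref{norm}).
\end{lemma}

\begin{proof}
We do not use (\ref{norm}) here. Fix $(t,\omega)$. The function $G$ is concave, $G(0)\ge-2C$, and $G$ has an affine majorant. It is upper semicontinuous, because near-maximizers $q$ stay bounded when $w$ is bounded and $G(w)$ is bounded below. By biconjugation, Assumption \ref{AJ} is equivalent to
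\[
\tilde G(\gamma):=\sup_w[G(w)-\gamma\cdot w]\ge\frac{|\gamma|^2}{4\kappa}-\kappa,\qquad\gamma\in\R^d .
\]
Put $\Theta=F(\beta,\gamma)+\beta+\tb(\mu,\nu)+\mu+\frac14|\gamma+\nu|^2$. The bracket in (\ref{Jd}) lies between $\Theta$ and $4(\Theta+4C+1)$. So it suffices to prove that $\tilde G(\gamma)=\inf_{\beta,\mu,\nu}\Theta$. For all $q$ and $w$,
\[
\Theta\ge b(1,q)+f(1,q+w)-q\cdot(\gamma+\nu)+\tfrac14|\gamma+\nu|^2-\gamma\cdot w\ge b(1,q)+f(1,q+w)-|q|^2-\gamma\cdot w .
\]
Hence $\Theta\ge\tilde G(\gamma)$.

Conversely, suppose that $\tilde G(\gamma)<\infty$. We have $\tilde G(\gamma)=g_1(1)+g_2(1,0)$, where
\[
g_1(y)=\sup_z[f(y,z)-\gamma\cdot z],\qquad g_2(x,v)=\sup_q[b(x,q+v)+\gamma\cdot q-|q|^2].
\]
These concave functions are finite at $1$ and $(1,0)$, and exceed $-\infty$ nearby (take $z=0$ and $q=-v$). So they have supergradients $\beta$ and $(\mu,\nu)$ at these points. The supergradient inequalities say that
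\[
F(\beta,\gamma)+\beta\le g_1(1),\qquad\tb(\mu,\nu)+\mu+\tfrac14|\gamma+\nu|^2\le g_2(1,0).
\]
Their sum is $\Theta\le\tilde G(\gamma)$. Finally, the change of units alters the bracket in (\ref{Jd}) only by a factor bounded above and away from zero.
\end{proof}

The next lemma takes the place of weak compactness. Its proof is modelled on the Hellinger criteria for contiguity \cite[Chapter V]{JSh}.

\begin{lemma}\label{mass}
Under Assumption \ref{AJ} and (\ref{norm}), for all $M,\eta>0$ there is $k<\infty$ with the following property. For every $\chi\in\cD_0$ with $D(\chi)\le M$, there is a stopping time $\rho\le T$ such that
\[
E[\Gamma_\rho\one_{\{\rho<T\}}]\le\eta,\qquad E\Big[\Big(\Gamma_\rho+\int_0^\rho\Gamma F\,ds\Big)^2\Big]\le k .
\]
\end{lemma}

\begin{proof}
Let $Q$ be the probability with density process $\Gamma_te^{-\int_0^t\beta ds}\le\Gamma_t$. Put $W^Q=W-\int\gamma\,ds$ and $\Pi=H/\Gamma$. Then
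\begin{equation}\label{underQ}
\frac{d\Pi}{\Pi}=-(\beta+\mu)\,dt-(\gamma+\nu)\cdot dW^Q,\qquad E^Q\Big[\int_0^T(F+\Pi\tb)\,ds+\tilde u(\Pi_T)\Big]\le M .
\end{equation}
Call a nonnegative variable depending on $\chi$ \emph{tight} if its $Q$-probability of exceeding $\ell$ tends to zero as $\ell\to\infty$, uniformly over $\chi\in\cD_0$ with $D(\chi)\le M$.

The process $\Pi$ is a $Q$-supermartingale, and $\tilde u$ is convex and decreasing. So $\tilde u(\Pi)$ is a nonnegative $Q$-submartingale, and $Q(\inf_t\Pi_t\le\varepsilon)\le M/\tilde u(\varepsilon)$. As $\tilde u(0+)=\infty$, the variable $\sup_t1/\Pi_t$ is tight. By (\ref{underQ}), so is $\int_0^T(F+\tb)ds$. Next, It\^o's formula gives
\[
E^Q\Big[\sqrt{\Pi_T}\,\exp\int_0^T\Big(\frac{\beta+\mu}2+\frac{|\gamma+\nu|^2}8\Big)ds\Big]=\sqrt\zeta\le\sqrt{M/x}.
\]
Hence $\int_0^T(\beta+\mu+|\gamma+\nu|^2)ds$ is tight. By (\ref{Jd}), $\int_0^T(F+|\gamma|^2)ds$ is tight.

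By (\ref{apriori}), there is a constant $M'$ depending only on $M$, $x$ and $u(1)$ such that
\[
\sum_{j\ge1}e^jQ\Big(\int_0^T\beta\,ds\ge j\Big)\le2E^Q\big[e^{\int_0^T\beta ds}\big]=2E[\Gamma_T]\le M'.
\]
So the term of some index $j\le j_0:=\lceil2M'/\eta\rceil$ is at most $\eta/2$. Choose $\ell$, independent of $\chi$, with $e^{j_0}Q(\int_0^T(F+|\gamma|^2)ds\ge\ell)\le\eta/2$, and let
\[
\rho=\inf\Big\{t:\int_0^t\beta\,ds\ge j\ \text{ or }\int_0^t(F+|\gamma|^2)\,ds\ge\ell\Big\}\wedge T .
\]
Then $E[\Gamma_\rho\one_{\{\rho<T\}}]\le e^jQ(\rho<T)\le\eta$. Moreover $\int_0^\rho\Gamma F\,ds\le\ell\sup_{t\le\rho}\Gamma_t$, and Doob's inequality gives $E[\sup_{t\le\rho}\Gamma_t^2]\le4e^{2j_0+\ell}$.
\end{proof}

For a wealth process $X$, let $\tau_X=\inf\{t\le T:X_t=0\text{ or }X_{t-}=0\}$, with $X_{0-}=X_0$ and $\inf\emptyset=\infty$. Since $N^0X$ is a nonnegative supermartingale, $X$ vanishes from time $\tau_X$ on. It is bounded away from zero on compact intervals before $\tau_X$.

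The following lemma shows in particular that no singular terms appear in the dual optimizer. For expected utility and continuous prices, this was shown in \cite{LZ}.

\begin{lemma}\label{attain}
Under Assumption \ref{AJ}, the infimum in (\ref{dual}) is attained.
\end{lemma}

\begin{proof}
Let $\xi$ be optimal in (\ref{primal}), let $X$ be a wealth process ending at $\xi$, and let $Y=Y^\xi$. Take $\chi_n\in\cD_0$ with $D(\chi_n)\to V(x)=Y_0$, and put
\[
A^n=\int_0^T\Gamma^nF(\beta^n,\gamma^n)\,ds,\qquad B^n=\int_0^TH^n\tb(\mu^n,\nu^n)\,ds,\qquad\Psi_n=\Psi(\Gamma_T^n,H_T^n).
\]
Note that $E\int_0^T\Gamma^n\beta^nds\le E[\Gamma^n_T]$ and $E\int_0^TH^n\mu^nds\le\zeta_n$. By (\ref{apriori}) and Koml\'os' lemma, after passing to mixtures and a subsequence we may assume that
\[
\zeta_n\to\hat\zeta\ge0,\qquad(\Gamma_T^n,H_T^n,A^n,B^n)\to(\Gamma_*,H_*,A_*,B_*)\quad\text{a.s.},
\]
and that $\Gamma^n$, $H^n$, $\Gamma^n\beta^n$, $H^n\mu^n$ converge $dt\otimes dP$-a.e. All limits are integrable. The variables $A^n$ and $B^n$ of a mixture may be smaller than the corresponding averages, but the differences tend to zero in $L^1$, because $D\ge V(x)$. Put $\Psi_*=\Psi(\Gamma_*,H_*)$. By Fatou's lemma,
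\begin{equation}\label{fatou}
E[A_*+B_*+\Psi_*]+\hat\zeta x\le V(x).
\end{equation}

\textbf{Step 1.} \emph{The terminal quantities converge in $L^1$.}

Let $\xi'\in\cA(x)$. Stop the corresponding submartingale (\ref{itoX}) when $\int H^n\tb\,ds$ reaches $k$. This gives $E[H_T^n\xi'\one_{\{B^n<k\}}]\le\zeta_nx+E[B^n\wedge k]$. Letting $n\to\infty$ and then $k\to\infty$, we obtain
\begin{equation}\label{limX}
E[H_*\xi']\le\hat\zeta x+E[B_*].
\end{equation}
With (\ref{fatou}), this yields $E[\Gamma_*u(\xi')]\le V(x)$. If $f$ is Lipschitz, then $\Gamma_*$ has all moments by Fatou's lemma. So Lemma \ref{ui}(i) applies to $\Gamma_*$.

Since $Y$ is dominated by a continuous process, for large $m$ there are stopping times $\tau_m\le T$ such that $Y\le m$ on $[0,\tau_m]$ and, a.s., $\tau_m=T$ eventually. Fix $m$ and $\eta>0$, and let $\rho_n$ be given by Lemma \ref{mass} for $\chi_n$. Both (\ref{itoY}) and $\Gamma^n$ are submartingales, so
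\[
Y_0\le E\Big[\Gamma^n_{\rho_n}Y_{\tau_m\wedge\rho_n}+\int_0^{\rho_n}\Gamma^nF\,ds\Big]\le m\eta+E\Big[\Gamma^n_{\rho_n}Y_{\tau_m}\one_{\{\rho_n=T\}}+\int_0^{\rho_n}\Gamma^nF\,ds\Big].
\]
The variables in the last expectation are bounded in $L^2$ and are at most $\Gamma^n_TY_{\tau_m}+A^n$. Hence $Y_0\le m\eta+E[\Gamma_*Y_{\tau_m}+A_*]$. Let $\eta\to0$, and then $m\to\infty$ using Lemma \ref{ui}(i). With (\ref{limX}) and (\ref{fatou}), we get
\[
V(x)\le E[\Gamma_*u(\xi)+A_*]\le E[\Psi_*+H_*\xi+A_*]\le E[\Psi_*+A_*+B_*]+\hat\zeta x\le V(x).
\]

All these inequalities are therefore equalities. In particular $\Gamma_*u(\xi)-H_*\xi=\Psi_*$, so that
\begin{equation}\label{pos}
\xi>0\quad\text{on }\{\Gamma_*>0\}.
\end{equation}
Equality in Fatou's lemma shows that $A^n$, $B^n$ and $\Psi_n$ converge in $L^1$. Next,
\[
E[H^n_T\xi]\le\zeta_nx+E[B^n]\to\hat\zeta x+E[B_*]=E[H_*\xi],
\]
so $H^n_T\xi$ converges in $L^1$. So does $\Gamma_T^nu(\xi)\le\Psi_n+H^n_T\xi$. Finally, for every $m>0$,
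\[
\Gamma_T^n\le\frac{\Psi_n}{u(m)}+\frac m{u(m)}H_T^n .
\]
Since $m/u(m)\to0$ as $m\to0$, the sequence $\Gamma_T^n$ is uniformly integrable and converges in $L^1$.

\textbf{Step 2.} \emph{Pathwise bounds.}

Let $S_t^n=E[\Gamma^n_T\mid\mathcal F_t]\ge\Gamma^n_t$ and $S_t=E[\Gamma_*\mid\mathcal F_t]$, so that $S_0\ge1$. Consider
\[
U^n_t=E\Big[\Psi_n+\int_t^T(\Gamma^nF+H^n\tb)\,ds\,\Big|\,\mathcal F_t\Big]-\Gamma_t^nY_t+H^n_tX_t .
\]
By Lemma \ref{rep}, $U^n$ is a supermartingale. It satisfies $U^n_T\ge0$ and $U^n_0\le D(\chi_n)-V(x)$. Along a subsequence we thus have, a.s., $\varepsilon_n:=\sup_tU^n_t\to0$ and $S^n\to S$ uniformly. Since $\Psi_n\ge\Gamma^n_Tu(m)-H^n_Tm$,
\begin{equation}\label{approx}
S^n_tu(m)-H^n_tm\le\Gamma^n_tY_t-H^n_tX_t+\varepsilon_n\qquad\text{for all }t\le T,\ m\ge0 .
\end{equation}

For $k\ge2$, let $\sigma_k=\inf\{t:S_t\le1/k\}\wedge T$. By (\ref{pos}), $S_{\tau_X}=0$ on $\{\tau_X\le T\}$, so $\sigma_k<\tau_X$. Fix a path and work on $[0,\sigma_k]$, with $n$ large. There $X$ and $S^n$ are bounded above and away from zero, and $Y$ and $\Gamma^n$ are bounded above. We make three choices of $m$ in (\ref{approx}).
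\begin{itemize}
\item The choice $m=X_t$ gives $\Gamma^nY\ge S^nu(X)-\varepsilon_n$. This bounds $\Gamma^n$ and $Y$ away from zero.
\item The choice $m=0$ bounds $H^n$ above.
\item Any $m$ with $u(m)\ge\sup_tY_t+1$ gives $mH^n\ge S^n-\varepsilon_n$.
\end{itemize}
So on $[0,\sigma_k]$ and for large $n$, the processes $X$, $Y$, $\Gamma^n$ and $H^n$ lie between two positive random constants. In particular $\hat\zeta>0$.

\textbf{Step 3.} \emph{The controls converge.}

Write (\ref{itoY}), and (\ref{itoX}) multiplied by $\zeta_n$, for $\chi_n$. Let $M^n$ and $\bar M^n$ be the stochastic integrals in these identities. The first is a martingale by Lemma \ref{ui}(ii). By Step 1, the nondecreasing term in (\ref{itoY}) has terminal expectation $L(\xi;\beta^n,\gamma^n)-Y_0\to0$, and so $M_T^n$ converges in $L^1$.

The local martingale $\bar M^n$ is bounded above by $\zeta_nx+B^n$, so it is a submartingale and $E[\bar M^n_T]\ge0$. Moreover
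\[
E[\bar M^n_T]+E\int_0^TH^n(\psi^nds+dR)\le\zeta_nx+E[B^n]-E[H_T^n\xi]\to0 .
\]
So both terms on the left tend to zero, and $\bar M^n_T$ converges in $L^1$. The nonnegative supermartingale $E[\bar M^n_T\mid\mathcal F_t]-\bar M^n_t$ has initial value tending to zero.

Thus $M^n$ and $\bar M^n$ converge uniformly in probability. As they are continuous local martingales, their integrands converge in $L^2(0,T)$ in probability. Along a subsequence, for almost every path, $\Gamma^n(Z+Y\gamma^n)$ and $H^n(X\nu^n-q)$ converge in $L^2(0,T)$ and a.e., while $\Gamma^n\varphi^n$ and $H^n\psi^n$ tend to zero in $L^1(0,T)$.

By Step 2 and the a.e.\ convergence of $\Gamma^n$ and $H^n$, the controls $\gamma^n$ and $\nu^n$ converge a.e.\ and in $L^2(0,\sigma_k)$. Call the limits $\hat\gamma$ and $\hat\nu$. Likewise $\beta^n$ and $\mu^n$ converge a.e.\ on $[0,\sigma_k]$, to $\hat\beta$ and $\hat\mu$. Since $F,\tb\ge0$,
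\[
0\le\beta^nY\le\varphi^n+f(Y,Z)-\gamma^n\cdot Z,\qquad0\le\mu^nX\le\psi^n+b(X,q)-\nu^n\cdot q .
\]
The right-hand sides converge in $L^1(0,\sigma_k)$. By Vitali's theorem, so do $\beta^n$ and $\mu^n$. Consequently $\Gamma^n$ and $H^n$ converge in probability, uniformly on each $[0,\sigma_k]$, to the exponentials $\Gamma$ and $H$ defined by $\hat\chi=(\hat\zeta,\hat\beta,\hat\gamma,\hat\mu,\hat\nu)$. Also $\Gamma\le S$.

\textbf{Step 4.} \emph{Extension to $[0,T]$.}

On $\{\Gamma_*>0\}$ we have $\sigma_k=T$ for large $k$, and $(\Gamma_T,H_T)=(\Gamma_*,H_*)$. On $\{\Gamma_*=0\}$ the times $\sigma_k$ increase to the first zero $\sigma$ of $S$, and $\Gamma_{\sigma-}=0$. The limit $H_{\sigma-}$ exists because $H$ is a nonnegative local supermartingale. By Fatou's lemma, $\Gamma\hat\beta$ and $H\hat\mu$ are integrable up to $\sigma$. So the local martingale parts of $\Gamma$ and $H$ converge at $\sigma$, and hence have finite quadratic variation.

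From time $\sigma$ on, use the controls $(\beta^0,\gamma^0,\mu^0,\nu^0)$, with $\Gamma=0$ and $H=H_{\sigma-}N^0/N^0_\sigma$. This defines $\Gamma$ and $H$ as solutions of their equations on $[0,T]$, and $\Gamma\le S$ is of class (D). No penalty accrues after $\sigma$, and $\Psi(\Gamma_T,H_T)=\Psi_*$. Lower semicontinuity and Fatou's lemma give $\int_0^T\Gamma F\,ds\le A_*$ and $\int_0^TH\tb\,ds\le B_*$. So $D(\hat\chi)\le V(x)$ by (\ref{fatou}). The inequalities (\ref{weak}) then show that $\hat\chi\in\cD$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let Assumptions \ref{Ab}, \ref{Af}, \ref{Au} and \ref{AJ} hold, and let $x>0$. Then $V(x)=V_*(x)$, and the dual problem (\ref{dual}) has a minimizer. For any minimizer $(\hat\zeta,\hat\beta,\hat\gamma,\hat\mu,\hat\nu)$, define
\[
\hat\xi=I\Big(\hat\zeta\,\frac{N_T^{\hat\mu,\hat\nu}}{\Gamma_T^{\hat\beta,\hat\gamma}}\Big)\ \text{ on }\{\Gamma_T^{\hat\beta,\hat\gamma}>0\},\qquad\hat\xi=0\ \text{ on }\{\Gamma_T^{\hat\beta,\hat\gamma}=0\}.
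\]

(i) $\hat\xi$ belongs to $\cA(x)$ and is the unique maximizer of (\ref{primal}). The triple $(\hat\xi,\hat\beta,\hat\gamma)$ is a saddle point.

(ii) Any wealth process $X$ ending at $\hat\xi$ solves (\ref{wealth}), that is, $X_0=x$ and $R\equiv0$. It has the same zeros as $\Gamma^{\hat\beta,\hat\gamma}$. Before $\tau_X$, the utility process $Y=Y^{\hat\xi}$ has $K=0$, and, $dt\otimes dP$-a.e.,
\begin{equation}\label{foc}
b(X,q)=\tb(\hat\mu,\hat\nu)+\hat\mu X+\hat\nu\cdot q,\qquad f(Y,Z)=F(\hat\beta,\hat\gamma)+\hat\beta Y+\hat\gamma\cdot Z .
\end{equation}

(iii) If moreover $f(t,y,z)\le\beta_t^0y+\gamma_t^0\cdot z$ for all $(y,z)$, then $Y^{\hat\xi}$ solves (\ref{bsde}) on the whole of $[0,T]$.
\end{theorem}

\begin{proof}
The first assertion is contained in Lemmas \ref{ui} and \ref{attain}. Let $\hat\chi$ be any minimizer, with processes $\Gamma$ and $H$. Let $\xi$ be any maximizer of (\ref{primal}), let $X$ be any wealth process ending at $\xi$, and let $Y=Y^\xi$.

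\textbf{Step 1.} \emph{$(\xi,\hat\beta,\hat\gamma)$ is a saddle point.}

By Lemma \ref{ui} and (\ref{weak}),
\[
V(x)=J(\xi)\le L(\xi;\hat\beta,\hat\gamma)\le D(\hat\chi)=V(x).
\]
The same two results give $L(\xi';\hat\beta,\hat\gamma)\le V(x)\le L(\xi;\beta,\gamma)$ for all $\xi'\in\cA(x)$ and $(\beta,\gamma)\in\cB$. This is (\ref{saddle}).

Since equality holds throughout (\ref{weak}), we have $\Gamma_Tu(\xi)-H_T\xi=\Psi(\Gamma_T,H_T)$. So on $\{\Gamma_T>0\}$ we have $H_T>0$ and $\xi=\hat\xi>0$. Also $X_0=x$, and the submartingales (\ref{itoY}) and (\ref{itoX}) have constant expectation. They are therefore martingales, and
\begin{equation}\label{slack}
\int_0^T\Gamma(\varphi\,ds+dK)=\int_0^TH(\psi\,ds+dR)=0 .
\end{equation}
It follows that, for all $t\le T$ and $m\ge0$,
\begin{equation}\label{exact}
\Gamma_tY_t-H_tX_t=E\Big[\Psi(\Gamma_T,H_T)+\int_t^T(\Gamma F+H\tb)\,ds\,\Big|\,\mathcal F_t\Big]\ge\Gamma_tu(m)-H_tm .
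\end{equation}

Let $\sigma=\inf\{t\le T:\Gamma_t=0\}$. Since $u(\infty)=\infty$, (\ref{exact}) shows that $H>0$ before $\sigma$. By (\ref{slack}), $K=R=0$ and (\ref{foc}) hold before $\sigma$. On $\{\tau_X\le T\}$ we have $\xi=0$, hence $\Gamma_T=0$, and hence $\Gamma_{\tau_X}=0$ by the submartingale property. So $\sigma\le\tau_X$.

\textbf{Step 2.} \emph{On $\{\sigma\le T\}$ we have $\inf_{t<\sigma}X_t=0$.}

Work on the event where $\sigma\le T$ and $\inf_{t<\sigma}X_t>0$, and on the interval $[0,\sigma)$. The letter $c$ denotes finite random constants. With $\Pi=H/\Gamma$, inequality (\ref{exact}) reads $u(m)-\Pi m\le Y-\Pi X$. The three choices of $m$ made after (\ref{approx}) show that $Y\ge u(X)$ and that $\log\Pi$ is bounded.

Since $X$ and $Y$ are bounded above and away from zero, (\ref{foc}) and the affine majorants give
\[
F+\hat\beta\le c\,(1+|Z|+|\hat\gamma||Z|),\qquad\tb+\hat\mu\le c\,(1+|q|+|\hat\nu||q|).
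\]
Insert these bounds in (\ref{Jd}), and use $|\hat\nu|\le|\hat\gamma|+|\hat\gamma+\hat\nu|$ and Young's inequality. We obtain
\begin{equation}\label{absorb}
\hat\beta+\hat\mu+|\hat\gamma|^2+|\hat\nu|^2\le c\,\big(1+|Z|^2+|q|^2+|\hat\gamma+\hat\nu|^2\big).
\end{equation}

Let $M=\int(\hat\gamma+\hat\nu)\cdot dW$, a continuous local martingale before $\sigma$. We have
\[
\log\Pi_t=\log\hat\zeta-\int_0^t\Big(\hat\beta+\hat\mu+\frac{|\hat\nu|^2-|\hat\gamma|^2}2\Big)ds-M_t .
\]
As $\log\Pi$ is bounded and $\int_0^T(|Z|^2+|q|^2)ds<\infty$, (\ref{absorb}) implies
\[
|M_t-M_s|\le c\,(1+\langle M\rangle_t-\langle M\rangle_s),\qquad s\le t<\sigma .
\]
By the Dambis--Dubins--Schwarz theorem, $M=\tilde W_{\langle M\rangle}$ for a Brownian motion $\tilde W$, possibly on a larger space. If $\langle M\rangle_{\sigma-}=\infty$, the last inequality gives $\sup_n|\tilde W_{n+1}-\tilde W_n|<\infty$, which has probability zero. So $\langle M\rangle_{\sigma-}<\infty$, and then $\int_0^\sigma(\hat\beta+|\hat\gamma|^2)ds<\infty$ by (\ref{absorb}). This contradicts $\Gamma_\sigma=0$. The event is therefore null.

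\textbf{Step 3.} \emph{Conclusion.}

Since $\sigma\le\tau_X$, Step 2 shows that $\sigma=\tau_X$, and that $X_{\sigma-}=0$ on $\{\sigma\le T\}$. Hence $\xi=0$ on $\{\Gamma_T=0\}$, and so $\xi=\hat\xi$. As $\xi$ was an arbitrary maximizer, (i) follows.

The process $X$ does not jump at $\sigma$. Afterwards $X=0$, so $q=0$ a.e., and $b(t,0,0)=0$. Thus $R\equiv0$, which completes (ii).

Under the hypothesis of (iii), $F(\beta^0,\gamma^0)=0$ and $f(t,0,0)=0$. So $\Gamma^0Y$ is a nonnegative submartingale, and $Y=0$ on $[\sigma,T]$. Since $Y\ge0$ has only upward jumps, it does not jump at $\sigma$. Afterwards $Z=0$ a.e. Hence $K\equiv0$.
\end{proof}

The next theorem shows that Assumption \ref{AJ} is sharp. The device of large drifts on short intervals comes from \cite[Theorem 2.2]{DHB}. Here the investor's model and the pricing model have to be moved together.

\begin{theorem}\label{sharp}
Let $b$ and $f$ satisfy Assumptions \ref{Ab} and \ref{Af} and not depend on $(t,\omega)$. Suppose that Assumption \ref{AJ} fails. Then there is a process $h$ with values in $[0,1]$ such that, for every $\varepsilon>0$, every $x>0$ and every $u$ satisfying Assumption \ref{Au}, the problem with generator $f+\varepsilon h$ has no saddle point and no dual minimizer.

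Consequently, for any $b$ and $f$ as in the first sentence, and any fixed such $u$ and $x$, Assumption \ref{AJ} holds if and only if the problem with generator $f+h$ has a saddle point for every bounded process $h\ge0$.
\end{theorem}

\begin{proof}
We work with the original coefficients, without (\ref{norm}). A superscript $h$ refers to the generator $f+\varepsilon h$, whose conjugate is $F+\varepsilon h$. The classes $\cB_0$ and $\cB$ are the same for both generators.

\textbf{Step 1.} \emph{Construction of $h$.}

By Lemma \ref{dualJ}, there are constant controls $(\beta_n,\gamma_n,\mu_n,\nu_n)$ with $|\gamma_n|^2\ge n^2e_n$, where $e_n\ge1$ is the bracket in (\ref{Jd}). Put $\delta_n=T/(2ne_n)\le T/2$. Then $\delta_ne_n\to0$ and $\delta_n|\gamma_n|^2\ge nT/2$. Let $Q_n$ be the probability under which $W$ has drift $\gamma_n$ on $[0,\delta_n]$ and no drift afterwards, and let
\[
O_n=\{\gamma_n\cdot W_{\delta_n}\ge\delta_n|\gamma_n|^2/2\}.
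\]
The Gaussian tail bound gives $P(O_n)=Q_n(O_n^c)\le e^{-nT/16}$. Set
\[
\eta=1\wedge\inf\{1/n:O_n\text{ occurs}\},\qquad h_t=\eta\,\one_{\{t>T/2\}}.
\]
Then $\eta$ is $\mathcal F_{T/2}$-measurable and $\eta\le1/n+\one_{O_n^c}$ for all $n$. By the Borel--Cantelli lemma, $\eta>0$ a.s.

\textbf{Step 2.} \emph{$V^h(x)\le V(x)$.}

Fix $\chi\in\cD_0$, with processes $\Gamma$ and $H$, and regard its controls as functionals of the Brownian path. Define $\chi_n$ with the same $\zeta$ as follows. On $[0,\delta_n]$, use the constants of Step 1. At time $\delta_n+s$, use the controls of $\chi$ at time $s$, evaluated on the path $W_{\delta_n+\cdot}-W_{\delta_n}$.

The conjugates do not depend on $(t,\omega)$, and the shifted path is independent of $\mathcal F_{\delta_n}$. Hence $\chi_n\in\cD_0$, and
\begin{align*}
D^h(\chi_n)\le{}&O(\delta_ne_n)+e^{\beta_n\delta_n}E\int_0^T\Gamma F\,ds+e^{-\mu_n\delta_n}E\int_0^TH\tb\,ds+\zeta x\\
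&+e^{\beta_n\delta_n}E\Big[\Gamma_{T-\delta_n}\,\tilde u\Big(e^{g_n}\frac{H_{T-\delta_n}}{\Gamma_{T-\delta_n}}\Big)\Big]+\varepsilon e^{\beta_n\delta_n}\Big(\frac1n+Q_n(O_n^c)\Big)E\int_0^T\Gamma\,ds .
\end{align*}
Here $g_n$ is independent of $W$ and has the law of $\log(N^n_{\delta_n}/\Gamma^n_{\delta_n})$ under $Q_n$. This law is Gaussian, with mean $-\delta_n(\beta_n+\mu_n+\frac12|\gamma_n+\nu_n|^2)$ and variance $\delta_n|\gamma_n+\nu_n|^2$. Both tend to zero, as do $\beta_n\delta_n$ and $\mu_n\delta_n$.

By (\ref{Ibound}), the variables in the expectation containing $\tilde u$ are bounded in $L^2$. So the right-hand side tends to $D(\chi)$. Lemma \ref{gap}, applied to both generators, gives $V^h(x)\le V(x)$.

\textbf{Step 3.} \emph{There is no saddle point.}

Let $\xi$ be optimal for the generator $f$, and suppose that $(\xi^*,\beta,\gamma)$ is a saddle point for $f+\varepsilon h$. Since $e^{Ct}\Gamma_t$ is a submartingale, $E[\Gamma_t]>0$ for all $t$. As $\eta>0$, it follows that $E\int_0^T\Gamma h\,ds>0$. By Lemma \ref{ui} and (\ref{saddle}),
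\[
V(x)\le L(\xi;\beta,\gamma)<L^h(\xi;\beta,\gamma)\le L^h(\xi^*;\beta,\gamma)=J^h(\xi^*)\le V^h(x).
\]
This contradicts Step 2. A dual minimizer would give a saddle point by Step 1 of the proof of Theorem \ref{main}, which does not use Assumption \ref{AJ}.

Finally, adding a bounded $h\ge0$ to $f$ preserves Assumptions \ref{Af} and \ref{AJ}. So the equivalence follows from Theorem \ref{main}.
\end{proof}

\begin{remark}
A perturbation is needed in Theorem \ref{sharp}. For $b=-|q|^4$ and $f=-|z|^4$, Assumption \ref{AJ} fails, but $(x,0,0)$ is a saddle point. We do not claim necessity for coefficients that depend on $(t,\omega)$.
\end{remark}

\section{Investors with ambiguity aversion}

The growth of $-f$ in $z$ measures aversion to ambiguity: the faster it is, the less a large change of drift is penalized. We consider three situations.

\subsection{Lipschitz coefficients}

This is the setting of \cite{JS}, and it includes the K-ignorance model of \cite{CE}. There a terminal wealth is feasible if it is nonnegative and square integrable, and if the square integrable solution of the backward wealth equation starts from $x$. The dual controls are bounded, with square integrable conjugates. Let $(\underline X,\underline q)$ solve the backward wealth equation with terminal value zero. If $b(t,0,0)\ge0$, as assumed in \cite{JS}, then $\underline X_0\le0$.

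\begin{proposition}\label{lip}
Let $b$ and $f$ be uniformly Lipschitz concave coefficients with $E\int_0^T(b(t,0,0)^2+f(t,0,0)^2)dt<\infty$. Let $u-u(0)$ satisfy Assumption \ref{Au} with case (ii), and let $x>\underline X_0$. Then, in the classes just described, the dual problem has a minimizer. For every minimizer, $\hat\xi=I(\hat\zeta N_T^{\hat\mu,\hat\nu}/\Gamma_T^{\hat\beta,\hat\gamma})$ has all moments, is feasible and is the unique optimal terminal wealth, and $(\hat\xi,\hat\beta,\hat\gamma)$ is a saddle point.
\end{proposition}

\begin{proof}
Let $(\underline Y,\underline Z)$ solve (\ref{bsde}) with terminal value $u(0)$. Replace $u$ by $u-u(0)$, the initial wealth by $x-\underline X_0$, and the coefficients by
\[
b(\underline X+\cdot,\underline q+\cdot)-b(\underline X,\underline q),\qquad f(\underline Y+\cdot,\underline Z+\cdot)-f(\underline Y,\underline Z).
\]
The feasible set is unchanged, and the conjugates change by square integrable processes. By (\ref{itoY}) and (\ref{itoX}), written for $\underline Y$ and $\underline X$, both $L$ and $D$ decrease by the constant $\underline Y_0$. The new coefficients vanish at the origin. They satisfy Assumptions \ref{Ab} and \ref{Af}, with supergradients at the origin as $(\mu^0,\nu^0)$ and $(\beta^0,\gamma^0)$. They satisfy Assumption \ref{AJ} with $q=0$. We apply Theorem \ref{main} to these new data.

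The conjugates have bounded domains. So for any minimizer of (\ref{dual}), the processes $\Gamma$ and $N$ never vanish and the controls are bounded. By (\ref{Ibound}), $\hat\xi$ has all moments. Let $(X,q)$ be the square integrable solution of the backward wealth equation with terminal value $\hat\xi$. Then $X\ge0$. Inequality (\ref{budget}), for a supergradient of $b$ at $(X,q)$, gives $X_0\le x$. By Theorem \ref{main}(ii), $X_0=x$, so $\hat\xi$ is feasible.

By (\ref{foc}), $\tb(\hat\mu,\hat\nu)$ and $F(\hat\beta,\hat\gamma)$ are square integrable. So all minimizers of (\ref{dual}) lie in the classes of \cite{JS}. Those classes are contained in ours, and hence the two dual problems have the same minimizers. Theorem \ref{main}(i) gives the remaining assertions.
\end{proof}

\begin{remark}
Proposition \ref{lip} contains \cite[Theorem 3.5]{JS}. It does not need the smoothness of $u$, the boundedness of the conjugates (Assumption 2.9 there), or the bound on $I$ (Assumption 3.4 there). As printed, that bound has a nonnegative exponent and conflicts with $I(0+)=\infty$. A negative exponent is presumably intended, and such a bound is given by (\ref{Ibound}).
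\end{remark}

\subsection{One coefficient of quadratic growth}

\begin{proposition}
Under Assumptions \ref{Ab} and \ref{Af}, Assumption \ref{AJ} holds if, for some constant $c$, either $f(t,1,z)\ge-c(1+|z|^2)$ for all $z$, or $b(t,1,q)\ge-c(1+|q|^2)$ for all $q$.
\end{proposition}

\begin{proof}
Take $q=0$ in the first case and $q=-w$ in the second.
\end{proof}

Thus Theorem \ref{main} covers K-ignorance, the entropic generator and the Kreps--Porteus generator in every market of Example \ref{exb}. It also covers every generator satisfying Assumption \ref{Af} in an unconstrained market which is linear, or has a higher borrowing rate, or has at most quadratic price impact. For such generators, ruin can be optimal even though $u'(0+)=\infty$.

\begin{example}
Let $b=0$, $u(m)=\sqrt m$ and $x=1/8$, and take $O\in\mathcal F_{T/2}$ with $P(O)=1/2$. Let $f(t,y,0)=\frac2T\one_O\one_{\{t>T/2\}}$, and let $f=-\infty$ for $z\ne0$. Every subsolution has $Z=0$, so $J(\xi)\le\operatorname{ess\,inf}(\sqrt\xi+\one_O)$. Since $E[\xi]\le1/8$, this is at most $1/2$. The value $1/2$ is attained by $\hat\xi=\frac14\one_{O^c}$, whose utility process jumps from $1/2$ to $1$ at time $T/2$ on $O$. Equation (\ref{bsde}) has no solution for $\hat\xi$, because $u(\hat\xi)+\one_O$ is not constant. So the worst-case density in Theorem \ref{main} can vanish, and the extra hypothesis in part (iii) cannot be dropped.
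\end{example}

\subsection{Large investor and portfolio constraints}

In the next proposition $\theta$ is constant, so both theorems apply. Each condition is therefore necessary and sufficient for a saddle point to exist under all bounded nonnegative perturbations of the generator.

\begin{proposition}
(i) For $b=\theta\cdot q-|q|^r$ and $f=-|z|^s$ with $r,s\ge1$, Assumption \ref{AJ} holds if and only if $\min(r,s)\le2$.

(ii) Let $d=2$, with $b=\theta\cdot q$ if $q_2=0$ and $b=-\infty$ otherwise. For $f=-|z_1|^r-|z_2|^s$ with $r,s\ge1$, Assumption \ref{AJ} holds if and only if $s\le2$.

(iii) Let $d=1$, with $b=\theta q$ if $q\ge0$ and $b=-\infty$ otherwise. Let $f=f(y,z)$ satisfy Assumption \ref{Af}. Then Assumption \ref{AJ} holds if and only if $f(1,z)\ge-c(1+z^2)$ for some $c$ and all $z\ge0$.
\end{proposition}

\begin{proof}
Note that $\theta\cdot q-|q|^2\le|\theta|^2/4$. In (i), sufficiency was shown above, and necessity follows from $\max(|q|,|q+w|)\ge|w|/2$. In (ii), take $q=(-w_1,0)$ for sufficiency. For necessity, note that $G(w)\le|\theta|^2/4-|w_2|^s$. In (iii), take $q=w^-$ for sufficiency. Conversely, for $w\ge0$, Assumption \ref{AJ} gives $q\ge0$ with $f(1,q+w)\ge-c(1+w^2)$. By concavity, $f(1,w)\ge\min(f(1,0),f(1,q+w))$.
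\end{proof}

Part (ii) with $r>2\ge s$ gives a saddle point in an incomplete market with a superquadratic generator. In that example, only ambiguity about the risk that cannot be hedged has to be at most quadratic.

\begin{remark}
Without the term $-|q|^2$, the function $G$ would be, up to signs, the inf-convolution of generators used for risk sharing by Barrieu and El Karoui \cite{BE}. This term cannot be omitted. Let $d=2$ and $f=-z_1^4$, and let $b=0$ on $\{q_2\ge q_1^2\}$ and $b=-\infty$ elsewhere. Then $\sup_q[b(1,q)+f(1,q+w)]=0$ for every $w$. However,
\[
G(w)\le-\inf_{q_1}\big[q_1^4+(q_1+w_1)^4\big]=-w_1^4/8 ,
\]
so Theorem \ref{sharp} yields a perturbation with no saddle point.
\end{remark}

\end{document}
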